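# Controllability and a bang-bang property in the minimal time problem for Linear Complementarity Systems with a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Linear Complementarity Systems (LCS) whose matrix $D$ is a **P**-matrix, the other matrices being arbitrary. When the inputs range over a cone, such a system is exactly controllable if and only if the states reachable from the origin, and those that can be steered to it, form two dense sets. This yields a test in the form of an HJB inequality, and shows that controllability is robust and holds in a uniform time. For unconstrained inputs and rational matrices, deciding controllability is equivalent to the halting problem. When the inputs range over a polytope, a controllable LCS is controllable by finitely many switchings between bang-bang feedbacks. If the minimal time is continuous at the target, it is the infimum of the time over such controls. The proofs rest on an extension to Lipschitz vector fields of the normal reachability theorems of Sussmann and Grasse.

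**Keywords:** Minimum-time control, Complementarity problems, Controllability, Bang-bang control.

## 1. INTRODUCTION

This paper is concerned with the minimal time problem

$$T^*(x_0,x_f)=\inf\ T \tag{1}$$

$$\text{s.t.}\begin{cases}\dot x(t)=Ax(t)+Bv(t)+Fu(t),\\ 0\le v(t)\perp Cx(t)+Dv(t)+Eu(t)\ge 0,\\ u(t)\in\mathcal U,\quad\text{a.e. on }[0,T],\\ (x(0),x(T))=(x_0,x_f),\end{cases}\tag{2}$$

where $x\in\mathbb R^n$, $v\in\mathbb R^m$, $\emptyset\ne\mathcal U\subseteq\mathbb R^{m_u}$, the input $u$ is integrable, and $D$ is a **P**-matrix. The LCS is *controllable* if $T^*(x_0,x_f)<\infty$ for all $x_0,x_f$. It is *approximately controllable* if the set reachable from each $x_0$ is dense. The *reversed* LCS is obtained by changing the signs of $A$, $B$ and $F$.

Vieira et al. (2019) derived optimality conditions for (1)(2). They obtained a bang-bang property for $C=0$, where the theory of linear systems applies, and asked for its extension to other LCS. Their scalar example relies on complete controllability. This leads to two questions: when is (1)(2) feasible for all end points, and when do bang-bang controls suffice?

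The first question has been answered under an invertibility assumption. Çamlibel (2007) and Çamlibel et al. (2008) give algebraic tests when $E+C(sI-A)^{-1}F$ is invertible, and Thuan and Çamlibel (2014) treat piecewise affine systems under right invertibility. Both assumptions require at least as many inputs as switching variables. Hardness results are known in discrete time (Blondel and Tsitsiklis (1999)). For bilinear systems, approximate controllability implies exact controllability (Cannarsa and Sigalotti (2021)).

For $\mathcal C^1$ systems, the second question is addressed by normal reachability. Controllability survives perturbations and needs only finitely many switchings (Sussmann (1976), Grasse (1984), Grasse and Sussmann (1990)), and there is a small-time counterpart (Grasse (1992)). Following Krener (1974), one takes an end-point map of maximal rank and obtains an invariant manifold from the constant rank theorem. This step is not available for LCS, whose vector fields are only Lipschitz and whose trajectories may stay on the set where they are not differentiable. Nonsmooth bracket conditions (Rampazzo and Sussmann (2001)) are only sufficient.

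We keep the maximal rank argument, but replace the manifold by the support of a current, whose invariance follows from Stokes' formula. With no invertibility assumption and for any $C$, we prove the following.

- If $\mathcal U$ is a cone, controllability is equivalent to approximate controllability in both time directions, and to a test of Hautus type. It is an open property of the matrices (Theorem 11).
- If $\mathcal U$ is a polytope, controllability implies bang-bang controllability with finitely many switchings. If $T^*(\cdot,x_f)$ is continuous at $x_f$, restricting to these controls does not change the infimum (1) (Theorem 16).
- If $\mathcal U=\mathbb R^{m_u}$ and the data are rational, controllability is semi-decidable but undecidable (Theorem 19). Hence no effective algebraic test covers all LCS with a **P**-matrix.

Section 2 deals with general Lipschitz systems. Section 3 applies its results to LCS and gives examples showing their limits. The standard facts used are stated in the appendices.

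## 2. STABLE REACHABILITY FOR LIPSCHITZ SYSTEMS

**Assumption 1.** Throughout this section, $\mathcal X$ is a nonempty family of vector fields on $\mathbb R^n$ with a common Lipschitz constant $L$.

We write $e^{tX}$ for the flow of $X$.

**Definition 2.** A *word* is a finite sequence $\omega=(X_1,\dots,X_k)$ in $\mathcal X$. Its end-point map is
$$\Phi_\omega(t,x)=e^{t_kX_k}\circ\dots\circ e^{t_1X_1}(x),\qquad t\in(0,\infty)^k .$$
A *switched trajectory* is a finite concatenation of forward integral curves of fields of $\mathcal X$. A *limit trajectory* is a uniform limit of switched trajectories on an interval $[0,T]$. We denote by $T_{\mathcal X}(x,y)$, resp. $\widehat T(x,y)$, the infimum of the durations of the switched, resp. limit, trajectories from $x$ to $y$.

The map $\Phi_\omega$ is locally Lipschitz. Each $\Phi_\omega(t,\cdot)$ is a homeomorphism which, together with its inverse, is $e^{L|t|_1}$-Lipschitz. Consequently, the switched trajectories approximating a limit trajectory can be chosen to share its initial point or, instead, its final point.

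**Definition 3.** A *$d$-patch from $x$*, with $d\ge0$, is a map
$$\Gamma(\lambda)=\Phi_\omega(t^0+J\lambda,x),\qquad\lambda\in Q=[-\delta,\delta]^d,$$
where $J$ injects $\mathbb R^d$ onto $d$ of the coordinates and all the durations stay positive. Its *duration* is $\max_Q|t^0+J\lambda|_1$.

The patch is *regular* if it is differentiable at $0$ with injective differential. In that case we fix a left inverse $\Pi$ of the differential, and always shrink $Q$ so that
$$|\Pi(\Gamma(\lambda)-\Gamma(0))-\lambda|_\infty\le\tfrac12|\lambda|_\infty\quad\text{on }Q. \tag{3}$$
For $\tau\in(0,\infty]$, let $\rho_\tau(x)$ be the largest $d$ for which there is a regular $d$-patch from $x$ of duration less than $\tau$. Put $\rho=\rho_\infty$.

A point $y$ is *stably reachable* from $x$ if some $n$-patch from $x$ satisfies $y\notin\Gamma(\partial Q)$ and $\deg(\Gamma,Q,y)\ne0$.

If $t\mapsto\Phi_\omega(t,x)$ has rank at least $d$ at a point of differentiability, then $\rho(x)\ge d$: it suffices to select $d$ independent columns. The properties of the degree give three further facts.

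- **(S1)** If $y$ is stably reachable from $x$, the same word and the same cube of durations steer every $x'$ near $x$ to every $y'$ near $y$, stably. This persists under small, locally uniform perturbations of the fields of the word.
- **(S2)** For a regular $n$-patch from $x$, the point $\Gamma(0)$ is stably reachable from $x$, by (3).
- **(S3)** If $y$ is stably reachable from $x$ and a limit trajectory of duration $T$ joins $y$ to $z$, then $z$ is stably reachable from $x$. The duration of the patch increases by $T$.

To see (S3), take an approximating switched trajectory that ends at $z$. It starts at a point $y'$ to which (S1) applies. Composing both $\Gamma$ and $y'$ with its flows is a homotopy that preserves the degree.

**Lemma 4.** Suppose that the word $\omega$ gives a regular $d$-patch from $x$. Then, for every $x'$ near $x$, the map $t\mapsto\Phi_\omega(t,x')$ has rank at least $d$ on a set of positive measure. In particular, $\rho$ is lower semicontinuous.

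*Proof.* By (3), for $(t,x')$ near $(t^0,x)$, the Lipschitz map
$$\lambda\mapsto\Pi\big(\Phi_\omega(t+J\lambda,x')-\Gamma(0)\big)$$
is within $3\delta/4$ of the identity on $Q$. Its image therefore contains a neighbourhood of $0$. By the area formula, its Jacobian is nonzero on a set of positive measure. Letting the other coordinates of $t$ vary, we conclude by the theorems of Fubini and Rademacher. ∎

We now introduce the substitute for an integral manifold. The functional below is a metric current in the sense of Ambrosio and Kirchheim (2000), and the proof of Lemma 6(3) uses the homotopy formula for currents. No result of that theory is needed.

**Definition 5.** Let $\Psi:Q=[-\delta,\delta]^d\to\mathbb R^n$ be Lipschitz. For Lipschitz maps $\chi:\mathbb R^n\to\mathbb R$ and $\beta:\mathbb R^n\to\mathbb R^d$, put
$$I_\Psi(\chi,\beta)=\int_Q\chi(\Psi(\lambda))\,\det\partial_\lambda(\beta\circ\Psi)\,d\lambda .$$
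For $d=0$ this means $\chi(\Psi(0))$, and $\partial Q=\emptyset$.

The *support* $S(\Psi)$ is the set of points $z$ such that every neighbourhood of $z$ contains the support of some $\chi$ with $I_\Psi(\chi,\beta)\neq0$ for some $\beta$. We set $S^\circ(\Psi)=S(\Psi)\setminus\Psi(\partial Q)$.

We call $\Psi$ *saturated* if, for each $X\in\mathcal X$, there are $Y\in\{X,-X\}$ and $s_0>0$ such that $(s,\lambda)\mapsto e^{sY}\Psi(\lambda)$ has rank at most $d$ a.e. on $(0,s_0)\times Q$.

**Lemma 6.**

1. $S(\Psi)$ is a compact subset of $\Psi(Q)$, and $S(g\circ\Psi)=g(S(\Psi))$ for every bi-Lipschitz homeomorphism $g$ of $\mathbb R^n$.
2. If $\Gamma$ is a regular patch, then $\Gamma(0)\in S^\circ(\Gamma)$.
3. If $\Psi$ is saturated, every limit trajectory that avoids $\Psi(\partial Q)$ and meets $S(\Psi)$ is contained in $S(\Psi)$.

*Proof.* (1) This follows from the definition and from $I_{g\circ\Psi}(\chi,\beta)=I_\Psi(\chi\circ g,\beta\circ g)$.

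(2) Put $\beta(z)=\Pi(z-\Gamma(0))$ and $\theta=\beta\circ\Gamma$. By (3), $|\theta(\lambda)|_\infty\ge|\lambda|_\infty/2$, so $\Gamma(0)\notin\Gamma(\partial Q)$. Also by (3), $\theta$ has degree one at the points near $0$.

Let $\zeta$ be a cut-off function supported in a given neighbourhood of $\Gamma(0)$ and equal to $1$ near $\Gamma(0)$. Let $\eta\ge0$ be a bump function supported so close to $0\in\mathbb R^d$ that $\zeta\circ\Gamma=1$ wherever $\eta\circ\theta\neq0$. By (A.1),
$$I_\Gamma\big(\zeta\cdot(\eta\circ\beta),\beta\big)=\int_Q\eta(\theta)\det\partial_\lambda\theta\,d\lambda=\int\eta>0 .$$

(3) Write $S=S(\Psi)$. Fix $X\in\mathcal X$, take $Y$ and $s_0$ as in Definition 5, and put $h(s,\lambda)=e^{sY}\Psi(\lambda)$. Let $z\in S^\circ(\Psi)$. Choose an open ball $W$ around $z$ and $s_1\in(0,s_0)$ such that $h([0,s_1]\times\partial Q)$ does not meet $W$.

Let $\chi$ be supported in $W$, and put $G=(\chi\circ h,\beta\circ h)$. Since $\chi$ and $\beta$ are Lipschitz, $\ker\partial h\subseteq\ker\partial G$ wherever both differentials exist. Thus $\det\partial G=0$ a.e. Stokes' formula (A.2) gives $I_{h(s,\cdot)}(\chi,\beta)=I_\Psi(\chi,\beta)$ for $0\le s\le s_1$. By (1),
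$$e^{sY}(S)\cap W=S\cap W .$$
Hence both $e^{sY}z$ and $e^{-sY}z$ belong to $S$ for small $s>0$.

Along an integral curve of $X$ that avoids $\Psi(\partial Q)$, the set of times spent in $S$ is therefore open. It is also closed. This proves the claim for switched trajectories.

If a limit trajectory $\xi$ avoids $\Psi(\partial Q)$ and $\xi(t_0)\in S$, approximate its parts before and after $t_0$ by switched trajectories through $\xi(t_0)$. These eventually avoid $\Psi(\partial Q)$, and $S$ is closed. ∎

The next lemma transports the support along an entire trajectory.

**Lemma 7.** Let $\Gamma$ be a regular $d$-patch from $x$ of duration $\tau_0$, with $d=\rho_\tau(x)$. Let $\xi$ be a limit trajectory on $[0,T]$, with $\xi(0)=y:=\Gamma(0)$ and $\tau_0+T<\tau$. Let $t\mapsto g_t(y)$ be a switched trajectory close enough to $\xi$, where $g_t$ is the corresponding composition of flows. Then $g_T\circ\Gamma$ is saturated and $\xi(T)\in S^\circ(g_T\circ\Gamma)$.

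*Proof.* For small $s>0$, the map $(s,\lambda)\mapsto e^{sX}g_t\Gamma(\lambda)$ is locally a $(d+1)$-patch from $x$ of duration less than $\tau$. No such patch is regular. Hence every $g_t\circ\Gamma$ is saturated.

Suppose that $|g_t(y)-\xi(t)|<e^{-LT}\operatorname{dist}(y,\Gamma(\partial Q))$ on $[0,T]$. Then $\xi(t)\notin g_t\Gamma(\partial Q)$ for all $t$. Put $S=S(\Gamma)$ and
$$\mathcal T=\{t\in[0,T]:\xi(t)\in g_t(S)\}.$$
This set is closed, and it contains $0$ by Lemma 6(2).

Let $t\in\mathcal T$ with $t<T$. For small $s>0$ we have $g_{t+s}=e^{sX}g_t$, with $X$ fixed. Lemma 6(3), applied to $g_t\circ\Gamma$, gives first $\xi(t+s)\in g_t(S)$ and then $e^{-sX}\xi(t+s)\in g_t(S)$. Thus $t+s\in\mathcal T$ for small $s$, and it follows that $T\in\mathcal T$. ∎

**Theorem 8.** Suppose Assumption 1 holds.

1. If $\widehat T(x,y)<\infty$ for all $x,y$, then every point is stably reachable from every point.
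2. Suppose that $\sup_{X\in\mathcal X}|X(0)|<\infty$ and that $\widehat T(x,x_f)\to0$ as $x\to x_f$. Then $x_f$ is stably reachable from itself by patches of arbitrarily small duration, and $T_{\mathcal X}(x,x_f)=\widehat T(x,x_f)$ for all $x$.

*Proof.* (1) Fix $x$ and a regular $d$-patch $\Gamma$ from $x$, with $d=\rho(x)$. Fix also a countable subfamily of $\mathcal X$ that is dense for locally uniform convergence.

Every $z\in\mathbb R^n$ is the end point of a limit trajectory from $\Gamma(0)$. Apply Lemma 7, with fields in the subfamily and rational switching instants. It gives $z\in S^\circ(g_T\circ\Gamma)$. Prolong the last arc to a slightly larger rational time $T'$. By Lemma 6(3), $z\in g_{T'}(S(\Gamma))$.

Only countably many maps $g_{T'}$ arise in this way. So $\mathbb R^n$ is covered by countably many Lipschitz images of a $d$-cube, which forces $d=n$. The claim follows from (S2) and (S3).

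(2) The integer $\rho_\tau(x_f)$ is nondecreasing in $\tau$, so it equals a constant $d$ for all small $\tau$. Fix such a $\tau$. The fields are locally uniformly bounded, so short trajectories through $x_f$ stay near $x_f$. We can therefore choose a regular $d$-patch $\Gamma$ from $x_f$, of duration less than $\tau/2$, such that $\widehat T(\Gamma(0),x_f)<\tau/2$.

By Lemma 7, $x_f\in S^\circ(\Psi)$ for a saturated map $\Psi$ defined on a $d$-cube. Every point close to $x_f$ reaches $x_f$ by a short limit trajectory, which avoids $\Psi(\partial Q)$. By Lemma 6(3), $S(\Psi)$ is a neighbourhood of $x_f$, so $d=n$. By (S2) and (S3), $x_f$ is stably reachable from itself with duration less than $\tau$.

Finally, approximate a limit trajectory of duration $T$ from $x$ to $x_f$ by a switched trajectory from $x$, and complete the latter using (S1). This gives $T_{\mathcal X}(x,x_f)\le T+\tau$. Hence $T_{\mathcal X}(x,x_f)\le\widehat T(x,x_f)$, and the reverse inequality is obvious. ∎

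To treat approximate controllability, we need to bound the rank of words that run forward and then backward.

**Lemma 9.** Suppose that $\rho(x)=r$ for all $x$. Given two words $\omega,\omega'$, define $\Theta(t,t',x)$ by
$$\Phi_{\omega'}\big(t',\Theta(t,t',x)\big)=\Phi_\omega(t,x). \tag{4}$$
Then $\Theta$, which is the end-point map of a word in $\mathcal X\cup(-\mathcal X)$, gives no regular $(r+1)$-patch.

*Proof.* The changes of variables $(t,x)\mapsto(t,\Phi_\omega(t,x))$ are locally bi-Lipschitz and preserve null sets. Hence the chain rule holds a.e. for all the compositions below. The differentials with respect to the state are invertible.

For a.e. $(t,y)$, put $M(t,y)=\partial_t\Phi_\omega(t,x)$, where $y=\Phi_\omega(t,x)$. Define $M'(t',y)$ from $\omega'$ in the same way. Differentiating (4) gives
$$\partial_x\Phi_{\omega'}\ \partial_{(t,t')}\Theta=[\,M(t,y),\,-M'(t',y)\,].$$

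Suppose that $\Theta$ gives a regular $(r+1)$-patch. By Lemma 4 for the family $\mathcal X\cup(-\mathcal X)$, the matrix $[M,M']$ has rank at least $r+1$ on a set $Z$ of triples $(t,t',y)$ of positive measure. Choose $y_0$ such that $Z$ has positive measure above every neighbourhood of $y_0$.

Since $\rho(y_0)=r$, Lemma 4 and Fubini's theorem provide a word $\omega''$ and a set of quadruples $(t,t',t'',y)$ of positive measure on which $(t,t',y)\in Z$ and $R=\partial_{t''}\Phi_{\omega''}(t'',y)$ has rank $r$. Put $K=\partial_y\Phi_{\omega''}(t'',y)$.

At almost all of these quadruples, the concatenations $\omega\omega''$ and $\omega'\omega''$ have differentials $[KM,R]$ and $[KM',R]$ with respect to the durations. Both are words in $\mathcal X$, so both ranks are at most $r$. The ranges of $M$ and $M'$ thus lie in the $r$-dimensional range of $K^{-1}R$. This contradicts the definition of $Z$. ∎

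## 3. APPLICATION TO LCS

**Assumption 10.** In (2), $D$ is a **P**-matrix.

Under this assumption, (2) reads $\dot x=f(x,u)$, with
$$f(x,u)=Ax+B\,\mathrm{SOL}(D,Cx+Eu)+Fu .$$
The map $f$ is Lipschitz, with constant $L$, and $f(\mu x,\mu u)=\mu f(x,u)$ for $\mu\ge0$ (see Appendix B). The switched trajectories of
$$\mathcal X_{\mathcal U}=\{f(\cdot,u):u\in\mathcal U\}$$
are those generated by piecewise constant inputs. Such inputs are dense in $L^1([0,T];\mathcal U)$, so every trajectory of (2) is a limit trajectory of $\mathcal X_{\mathcal U}$.

The examples use a converse remark. Write $s^\pm=\max(\pm s,0)$. For a linear form $\ell_i(x,u,v_1,\dots,v_{i-1})$, the relation $v_i=\ell_i^+$ is equivalent to $0\le v_i\perp v_i-\ell_i\ge0$. Hence any dynamics built from linear forms by linear combinations, maxima and minima is an LCS. Its matrix $D$ is unit lower triangular, and so is a **P**-matrix.

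### 3.1 Characterisation through an HJB inequality

Put $H(x,p)=\sup_{u\in\mathcal U}\langle-p,f(x,u)\rangle$. By a cone we mean a set with $\mu\,\mathcal U\subseteq\mathcal U$ for all $\mu\ge0$, such as $\mathbb R^{m_u}$. It need not be convex.

**Theorem 11.** Suppose Assumption 10 holds and $\mathcal U$ is a cone. The following statements are equivalent.

- **(a)** The LCS is controllable.
- **(b)** The set reachable from the origin and the set that can be steered to the origin are both dense in $\mathbb R^n$.
- **(c)** For each $\epsilon\in\{-1,1\}$, the only Lipschitz function $V\ge0$ that is positively homogeneous of degree one and satisfies
$$H(x,\epsilon\nabla V(x))\le L\,V(x)\quad\text{for a.e. }x \tag{5}$$
is $V=0$.
- **(d)** The origin is stably reachable from itself for $\mathcal X_{\mathcal U}$.
- **(e)** There are $T$, $N$ and $c$ such that every $x_0$ can be steered to every $x_f$ in time exactly $T$, by a piecewise constant input with at most $N$ switchings and $\|u\|_\infty\le c(|x_0|+|x_f|)$.

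If they hold, then (e) holds, with common constants, for all LCS with the same $\mathcal U$ whose six matrices are close enough to the given ones.

*Proof.* The implications (e)⇒(a)⇒(b) are obvious.

(b)⇒(d). Let $r=\max\rho$. By Lemma 4, the set $\{\rho=r\}$ is open. By (b), a switched trajectory from the origin enters it. Prefixing this trajectory to a patch shows that $\rho(0)=r$. The set $\{\rho=r\}$ is thus a neighbourhood of $0$. By homogeneity it is invariant under positive dilations, so $\rho\equiv r$.

Take a regular $r$-patch $\Gamma(\lambda)=\Phi_\omega(t^0+J\lambda,0)$ and pull it back to the origin:
$$\Psi=g^{-1}\circ\Gamma,\qquad g=\Phi_\omega(t^0,\cdot).$$
Then $\Psi(0)=0$, and (3) gives $|\Psi(\lambda)|\ge c_0|\lambda|$ for some $c_0>0$. By Lemma 6, $0\in S^\circ(\Psi)$. Each map $(s,\lambda)\mapsto e^{-sX}\Psi(\lambda)$, $s>0$, comes from a word that runs forward and then backward. By Lemma 9, $\Psi$ is saturated.

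Let $\xi$ be a trajectory from $0$ to a point $z$. For small $\mu>0$, the trajectory $\mu\xi$ avoids $\Psi(\partial Q)$. By Lemma 6(3), $\mu z\in\Psi(Q)$. With $\Psi_\mu(\lambda)=\Psi(\mu\lambda)/\mu$, this means that
$$z=\Psi_\mu(\lambda_\mu)\quad\text{for some }\lambda_\mu\text{ with }|\lambda_\mu|\le|z|/c_0. \tag{6}$$

By the Arzelà–Ascoli theorem, along some sequence $\mu\to0$ the maps $\Psi_\mu$ converge locally uniformly to a Lipschitz map $\Psi_0:\mathbb R^r\to\mathbb R^n$. Since $|\Psi_0(\lambda)|\ge c_0|\lambda|$, the image of $\Psi_0$ is closed. By (6), it contains every point reachable from the origin. By (b), $\Psi_0$ is onto, and therefore $r=n$.

By (S2) and (S1), a nonempty open set is stably reachable from the origin. By (b), one of its points can be steered to the origin. Then (S3) gives (d).

(d)⇒(e). By (S1), there is a ball around $0$ in which any point is steered to any other by one fixed word, with bounded durations. The same word and ball serve for all nearby matrices. By homogeneity, any $x_0$ is steered to $0$, and $0$ to any $x_f$, by this word with its input values multiplied by a constant times $|x_0|$, resp. $|x_f|$. Waiting at the origin with $u=0$ makes the total time equal to a fixed $T$. This proves (e) and the last assertion.

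(b)⇔(c). Let $K$ be the closure of the set reachable from the origin. It is a cone, and it is forward invariant under every $X\in\mathcal X_{\mathcal U}$. Hence $V=\operatorname{dist}(\cdot,K)$ satisfies
$$V(e^{tX}x)\le e^{Lt}V(x),\qquad t\ge0. \tag{7}$$
Differentiating at $t=0$ gives (5) with $\epsilon=-1$. Moreover $V\ne0$ if $K\neq\mathbb R^n$.

Conversely, let $V$ satisfy the conditions in (c) with $\epsilon=-1$, and fix $X$. By Fubini's theorem, for a.e. $x$ the curve $e^{tX}x$ spends no time in the exceptional set of (5). Gronwall's lemma gives (7) for these $x$, and continuity gives it for all $x$. Since $V(0)=0$, the function $V$ vanishes on $K$. Thus $V=0$ if $K=\mathbb R^n$.

The same argument for the reversed LCS covers $\epsilon=1$. ∎

**Remark 12.** For a linear system and a left eigenvector $z$ of $A$ with $z^*F=0$, the function $V(x)=|z^*x|$ solves (5). Condition (c) is thus a Hautus test in which eigenvectors are replaced by homogeneous functions.

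**Example 13.** Both time directions are needed. Put $a(x)=x_1^++|x_2|$ and $\mathrm{sat}_a(s)=\max(-a,\min(a,s))$. Consider
$$\dot x_1=\mathrm{sat}_{a(x)}(u_1)+u_3^+,\qquad\dot x_2=\mathrm{sat}_{a(x)}(u_2),\qquad\mathcal U=\mathbb R^3 .$$
All directions are available on the slit plane $\{a>0\}$, which is connected and dense. The input $u_3$ brings any state into this set, so the LCS is approximately controllable. However $\frac{d}{dt}a\ge-2a$, so the origin cannot be reached from $\{a>0\}$.

### 3.2 A bang-bang property

Let $\mathcal U$ now be a compact convex polytope. Let $\nu_1,\dots,\nu_l$ be normals to the facets of the complementary cones of $D$. For $\sigma\in\{-1,1\}^l$, put
$$\mathcal U_\sigma(x)=\{u\in\mathcal U:\ \sigma_i\nu_i^\top(Cx+Eu)\ge0,\ i=1,\dots,l\}.$$
These polytopes cover $\mathcal U$, and $f(x,\cdot)$ is affine on each of them.

**Definition 14.** The set of *bang-bang values* at $x$ is the finite set $\mathcal E(x)=\bigcup_\sigma\mathrm{Ext}(\mathcal U_\sigma(x))$.

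If $E=0$, these values are the vertices of $\mathcal U$. If $C=0$ and $D$ is diagonal, they are the values used by Vieira et al. (2019). For other matrices $D$ the pieces of $\mathrm{SOL}(D,\cdot)$ are not orthants, which is why the $\nu_i$ are needed.

**Lemma 15.** There are finitely many Lipschitz piecewise affine maps $\kappa_j:\mathbb R^n\to\mathcal U$ such that $\mathcal E(x)=\{\kappa_j(x)\}_j$ for all $x$.

*Proof.* The edges of the polytopes $\mathcal U_\sigma(x)$ have directions in a finite set that does not depend on $x$. Call $p\in\mathbb R^{m_u}$ *generic* if none of the vectors $p+\sum_i\sigma_iE^\top\nu_i$ is orthogonal to one of these directions. Generic vectors are dense. Put
$$\psi(x,u)=\sum_i|\nu_i^\top(Cx+Eu)|.$$

For generic $p$, the convex function $u\mapsto\psi(x,u)+p^\top u$ has exactly one minimizer on each nonempty $\mathcal U_\sigma(x)$, and this minimizer is a vertex. Its set of minimizers on $\mathcal U$ is finite and convex, so it is a single point $\kappa_p(x)\in\mathcal E(x)$.

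By uniqueness and compactness, $\kappa_p$ is continuous. A vertex solves $m_u$ independent active constraints, so $\kappa_p$ is a selection from a fixed finite set of affine maps. The continuous selections from such a set are Lipschitz, piecewise affine and finite in number.

Conversely, let $\bar u\in\mathcal E(x)$. The set $\partial_u\psi(x,\bar u)+\mathcal N_{\mathcal U}(\bar u)$ is a translate of
$$\sum_{i\text{ active}}[-1,1]\,E^\top\nu_i+\mathcal N_{\mathcal U}(\bar u).$$
It has nonempty interior, because the normals active at a vertex span $\mathbb R^{m_u}$. Choosing a generic $p$ with $-p$ in this set gives $\bar u=\kappa_p(x)$. ∎

A control is called *finite bang-bang* if $[0,T]$ splits into finitely many intervals, on each of which $u(t)=\kappa_j(x(t))$ for one index $j$. Switchings are counted between these feedbacks.

**Theorem 16.** Suppose Assumption 10 holds and $\mathcal U$ is a compact convex polytope.

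1. If the LCS is controllable, it is controllable by finite bang-bang controls. The time and the number of switchings can be taken bounded when $x_0$ and $x_f$ range over a bounded set.
2. If $0\in\mathcal U$, the LCS is controllable if and only if both it and the reversed LCS are approximately controllable.
3. Suppose that $T^*(x,x_f)\to0$ as $x\to x_f$. Then, for every $x_0$, the value $T^*(x_0,x_f)$ is the infimum of the time over the finite bang-bang controls that steer $x_0$ exactly to $x_f$. Moreover, as a $[0,\infty]$-valued function of the end points and of the six matrices, $T^*$ is continuous at these data.

*Proof.* Let $\mathcal X$ be the finite family of the fields $X_j(x)=f(x,\kappa_j(x))$. By Lemma 15, $f(x,\mathcal U)\subseteq\mathrm{conv}\{X_j(x)\}$. By relaxation (Appendix B), every trajectory of (2) is a limit trajectory of $\mathcal X$. Thus
$$\widehat T\le T^*\le T_{\mathcal X}. \tag{8}$$

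(1) Apply Theorem 8(1) to $\mathcal X$. The bounds follow from (S1) and compactness.

(2) Necessity is obvious. For sufficiency, note that the LCS with input set $\mathbb R_+\mathcal U$ satisfies (b) of Theorem 11, and hence (d). The word in (d) uses finitely many input values. After multiplication by a small $\mu>0$, they all lie in $\mathcal U$. By homogeneity and (S1), any point near $0$ can therefore be steered to any other point near $0$ with inputs in $\mathcal U$. By hypothesis, any $x_0$ can be steered into this neighbourhood, and any $x_f$ can be reached from it.

(3) By (8), Theorem 8(2) applies to $\mathcal X$, and the three times in (8) coincide at $(x_0,x_f)$.

For continuity, consider a sequence of data converging to the given ones. Suppose their minimal times converge to some $T<\infty$ along a subsequence. Nearly optimal inputs for these data, applied to the given system from $x_0$, end at points that tend to $x_f$. By hypothesis, $T^*(x_0,x_f)\le T$.

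Conversely, an input that steers $x_0$ to $x_f$ in time $T$ brings the perturbed systems close to $x_f$. Fix $\tau>0$. By Theorem 8(2) for $\mathcal X_{\mathcal U}$ and by (S1), all but finitely many of them then reach their own targets within an extra time $\tau$. This gives upper semicontinuity. ∎

**Example 17.** Take $\mathcal U=[-1,1]^2$ and $x_f=0$. In both systems below $E=0$, so the bang-bang values are the four corners.

For $\dot x_1=u_1$, $\dot x_2=u_2+|x_1|$, all directions are available near the origin, so $T^*(\cdot,0)$ is continuous there. From $(0,1)$, the only optimal control is $u=(0,-1)$. The infimum in Theorem 16(3) is thus not always attained. In particular, when $C\neq0$, the reachable set at a fixed time may differ from the bang-bang one.

For $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=|x_1|$ and $x_0=(0,1,0)$, we have $T^*=1$, but every admissible control has $u_1=0$. The continuity assumption in Theorem 16(3) thus cannot be dropped.

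### 3.3 Complexity of the controllability problem

We finally show that Theorem 11 cannot be turned into a decision procedure. The next lemma follows the method of Richardson (1968); see Laczkovich (2003) for the removal of the constant $\pi$, and Ouaknine et al. (2016) for a related use of matrix exponentials.

**Lemma 18.** Fix $k,d\ge1$. There are integer matrices $A_0,\dots,A_k$ and a smooth vector function $Y(s)$, $s=(s_0,\dots,s_k)$, with $\partial_jY=A_jY$ and with $b=Y(0)$ an integer vector, such that the following holds. From any integer polynomial $P$ in $k$ variables of degree at most $d$, one can compute a rational vector $c$, with $|c|_1\le1$, such that:

1. if $P$ has a zero in $\mathbb N^k$, then $c^\top Y(s)>0$ for some $s\ge0$;
2. if $c^\top Y(s)>0$ and $s\ge0$, then $P$ has a zero $q\in\mathbb N^k$ with $|q|_\infty\le|s|_1+1$.

*Proof.* Let $Y$ list the products $s^\alpha e_0(s_0)\cdots e_k(s_k)$, where $|\alpha|\le4d$ and each $e_j(s_j)$ is one of $1$, $\cos2s_j$, $\sin2s_j$. Differentiation gives the matrices $A_j$.

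Let $\bar P(s)=s_0^dP(s_1/s_0,\dots,s_k/s_0)$. Compute an integer $\gamma\ge2$ such that $G(s)=\gamma(1+|s|^2)^d$ is at least twice the Lipschitz constant of $\bar P$ on the unit ball around $s$, for the norm $|\cdot|_\infty$. Choose $c$ so that $c^\top Y$ is a positive multiple of
$$\varphi(s)=1-(s_0-3)^2-\bar P(s)^2-G(s)^2\sum_{j=0}^k\sin^2s_j .$$

If $P(q)=0$, then $\varphi(\pi,\pi q)=1-(\pi-3)^2>0$.

Conversely, let $\varphi(s)>0$ and $s\ge0$. Then $|\sin s_j|<1/G(s)$, so $|s_j-\pi q_j|<2/G(s)\le1$ for some $q_j\in\mathbb N$. Since $|s_0-3|<1$, we have $q_0=1$. Therefore
$$\pi^d|P(q_1,\dots,q_k)|\le|\bar P(s)|+1<2,$$
and the integer $P(q_1,\dots,q_k)$ is zero. ∎

**Theorem 19.** Consider the LCS with rational matrices that satisfy Assumption 10, with $\mathcal U=\mathbb R^{m_u}$.

1. There is an algorithm that halts exactly on the controllable ones.
2. The halting problem reduces to controllability. This holds within a family in which $D$ is unit lower triangular, and the dimensions and all the data are fixed except for one row of $C$.
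3. Among the controllable systems of this family, the minimal time between two fixed states is bounded by no computable function of the data.

*Proof.* (1) By (S1) and the stability of the degree, the patch in Theorem 11(d) can be taken with rational input values and rational $t^0$ and $\delta$. Such a patch $\Gamma$ is computable to any uniform accuracy, because $f$ and a Lipschitz constant for it are computable.

Enumerate these patches together with the rational numbers $\varepsilon>0$. For each pair, compute a rational piecewise affine map $\tilde\Gamma$ within $\varepsilon$ of $\Gamma$. Halt if $|\tilde\Gamma|_\infty>\varepsilon$ on $\partial Q$ and $\deg(\tilde\Gamma,Q,0)\ne0$. Both conditions are decidable, and the search halts if and only if (d) holds.

(2) By Matiyasevich's theorem (Matiyasevich (1993)), there are fixed $k$ and $d$ such that the halting problem reduces to the existence of a zero in $\mathbb N^k$ of an integer polynomial $P$ of degree at most $d$. Take $A_j$, $b$ and $c$ from Lemma 18. Put $\mathcal M=\{0,A_0,\dots,A_k\}$, and let $\Lambda\ge1$ be an integer bounding the norms $\|A_j\|_\infty$. Consider the system with state $(y,z)$ and input $(w,a)$, where $z$ and $a$ are scalars:

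$$\begin{cases}\dot y=w+a^+b,\\ \dot z=\Lambda z+\min_{M\in\mathcal M}|w-My|_\infty+a^--(c^\top y-z)^+ .\end{cases}\tag{9}$$

This is an LCS of the announced form, and $c$ enters only one row of $C$. We show that it is controllable if and only if $P$ has a zero in $\mathbb N^k$.

*Claim: if $c^\top Y(s)\le0$ for all $s\ge0$ with $|s|_1\le T$, then $z\ge0$ on $[0,T]$ along every trajectory from the origin.*

Let $\tilde z\ge0$ solve the second equation of (9) without its last term, with $\tilde z(0)=0$. Choose a measurable $M(t)\in\mathcal M$ attaining the minimum. Let $s_j(\sigma,t)$ be the time spent in $[\sigma,t]$ with $M=A_j$. The solution of $\dot{\bar y}=M\bar y+a^+b$, $\bar y(0)=0$, is
$$\bar y(t)=\int_0^ta^+(\sigma)\,Y(s(\sigma,t))\,d\sigma ,$$
so that $c^\top\bar y\le0$ on $[0,T]$.

The difference $e=y-\bar y$ satisfies $\dot e=Me+(w-My)$. Gronwall's lemma gives $|e|_\infty\le\tilde z$, and hence $c^\top y\le\tilde z$. The omitted term therefore vanishes along $(y,\tilde z)$. By uniqueness, $z=\tilde z\ge0$, which proves the claim.

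If $P$ has no zero, the claim and Lemma 18(2) show that $(0,-1)$ cannot be reached from the origin.

Suppose now that $P$ has a zero, and take $s\ge0$ with $c^\top Y(s)>0$. From the origin, apply $(w,a)=(0,1)$ for one unit of time. Then apply $(w,a)=(A_jy,0)$ for a time $s_j$, for $j=0,\dots,k$. At the end, $y=Y(s)$. Throughout,
$$\dot z=\Lambda z-(c^\top y-z)^+,$$
so $e^{-\Lambda t}z$ is nonincreasing. It cannot vanish identically, since $c^\top y>0$ near the final time. Thus $z<0$ at the end.

By continuity, the same open-loop input brings every state near the origin into $\{z<0\}$. By homogeneity, every state can be steered to some $(y_1,z_1)$ with $z_1<0$. With zero input, $y$ then stays equal to $y_1$ and $\dot z\le\Lambda z$, so $z\to-\infty$.

Given a target $(y_f,z_f)$, wait in this way, and then apply $(w,a)=(y_f-y_1,-\alpha)$ for one unit of time, with a constant $\alpha\ge0$. This brings $y$ to $y_f$. If the wait was long enough, the final value of $z$ is below $z_f$ for $\alpha=0$. This value is continuous in $\alpha$, and it tends to $+\infty$ with $\alpha$ because $\dot z\ge\alpha-\mathrm{const}\cdot(1+|z|)$. It equals $z_f$ for some $\alpha$, so (9) is controllable.

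(3) By the claim and Lemma 18(2), if $(0,-1)$ is reached from the origin in time $T$, then $P$ has a zero with $|q|_\infty\le T+1$. A computable bound on the minimal time would thus decide the halting problem. ∎

## 4. CONCLUSION

For LCS with a **P**-matrix and a cone of inputs, controllability was characterised without any invertibility assumption, and shown to be robust and to hold in a uniform time. For unconstrained inputs and rational data, it is exactly as hard to decide as the halting problem. For a polytope of inputs, a bang-bang property holds for any $C$ in two forms: for controllability, and for the value of the minimal time when the latter is continuous at the target.

Two questions remain open. The first is whether the assumption $0\in\mathcal U$ can be removed from Theorem 16(2). The second is what survives when $D$ is only positive semidefinite, since the flows then need not be invertible.

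## REFERENCES

Ambrosio, L. and Kirchheim, B. (2000). Currents in metric spaces. *Acta Mathematica*, 185, 1–80.

Aubin, J.P. and Cellina, A. (1984). *Differential Inclusions*. Springer.

Blondel, V.D. and Tsitsiklis, J.N. (1999). Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 35(3), 479–489.

Çamlibel, M.K. (2007). Popov–Belevitch–Hautus type controllability tests for linear complementarity systems. *Systems & Control Letters*, 56(5), 381–387.

Çamlibel, M.K., Heemels, W.P.M.H., and Schumacher, J.M. (2008). Algebraic necessary and sufficient conditions for the controllability of conewise linear systems. *IEEE Transactions on Automatic Control*, 53(3), 762–774.

Cannarsa, D. and Sigalotti, M. (2021). Approximately controllable finite-dimensional bilinear systems are controllable. *Systems & Control Letters*, 157, 105028.

Cottle, R., Pang, J.S., and Stone, R. (2009). *The Linear Complementarity Problem*. SIAM.

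Federer, H. (1969). *Geometric Measure Theory*. Springer.

Fonseca, I. and Gangbo, W. (1995). *Degree Theory in Analysis and Applications*. Oxford University Press.

Grasse, K.A. (1984). On accessibility and normal accessibility: the openness of controllability in the fine $C^0$ topology. *Journal of Differential Equations*, 53, 387–414.

Grasse, K.A. (1992). On the relation between small-time local controllability and normal self-reachability. *Mathematics of Control, Signals, and Systems*, 5, 41–66.

Grasse, K.A. and Sussmann, H.J. (1990). Global controllability by nice controls. In *Nonlinear Controllability and Optimal Control*, 33–79. Marcel Dekker.

Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control*, 12, 43–52.

Laczkovich, M. (2003). The removal of $\pi$ from some undecidable problems involving elementary functions. *Proceedings of the American Mathematical Society*, 131, 2235–2240.

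Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

Ouaknine, J., Pouly, A., Sousa-Pinto, J., and Worrell, J. (2016). Solvability of matrix-exponential equations. *Proceedings of the 31st ACM/IEEE Symposium on Logic in Computer Science*.

Rampazzo, F. and Sussmann, H.J. (2001). Set-valued differentials and a nonsmooth version of Chow's theorem. *Proceedings of the 40th IEEE Conference on Decision and Control*.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33, 514–520.

Sussmann, H.J. (1976). Some properties of vector field systems that are not altered by small perturbations. *Journal of Differential Equations*, 20, 292–315.

Thuan, L.Q. and Çamlibel, M.K. (2014). Controllability and stabilizability of a class of continuous piecewise affine dynamical systems. *SIAM Journal on Control and Optimization*, 52(3), 1914–1934.

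Vieira, A., Brogliato, B., and Prieur, C. (2019). Optimality conditions for the minimal time problem for complementarity systems. *IFAC-PapersOnLine*, 52(16).

## Appendix A. LIPSCHITZ MAPS AND DEGREE

The following facts can be found in Federer (1969) and Fonseca and Gangbo (1995).

A Lipschitz map is differentiable a.e. (Rademacher). A Lipschitz image of $\mathbb R^d$ in $\mathbb R^n$ is null if $d<n$. For a Lipschitz map $\theta:Q\subset\mathbb R^d\to\mathbb R^d$, the measure of $\theta(Q)$ is at most $\int_Q|\det\partial\theta|$ (area formula).

For a continuous map $\theta:Q\to\mathbb R^d$ and $y\notin\theta(\partial Q)$, the Brouwer degree $\deg(\theta,Q,y)$ is invariant under continuous deformations of $(\theta,y)$ that keep $y\notin\theta(\partial Q)$. If it is nonzero, then $y\in\theta(Q)$. If $\theta$ is Lipschitz and $\eta$ is continuous, with compact support disjoint from $\theta(\partial Q)$, then
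$$\int_Q\eta(\theta)\det\partial\theta\,d\lambda=\int\eta(y)\deg(\theta,Q,y)\,dy. \tag{A.1}$$

Let $G=(G_0,G'):[0,s]\times Q\to\mathbb R\times\mathbb R^d$ be Lipschitz, with $G_0=0$ on $[0,s]\times\partial Q$. Then
$$\Big[\int_QG_0\det\partial_\lambda G'\,d\lambda\Big]_0^s=\int_{[0,s]\times Q}\det\partial G. \tag{A.2}$$
For smooth maps this is Stokes' formula. The Lipschitz case follows by mollification: under uniform convergence with bounded Lipschitz constants, Jacobian determinants converge weakly-$*$ on the box and on each of its faces.

## Appendix B. COMPLEMENTARITY AND RELAXATION

If $D$ is a **P**-matrix, the problem $0\le v\perp Dv+q\ge0$ has a unique solution $\mathrm{SOL}(D,q)$ for every $q$. This solution is Lipschitz in $q$, and linear on each of the $2^m$ complementary cones. These are the cones generated by choosing, for each $i$, either the $i$-th unit vector or minus the $i$-th column of $D$. The **P**-matrices form an open set, on which $\mathrm{SOL}$ is jointly continuous and has a locally bounded Lipschitz constant in $q$ (Cottle et al. (2009)).

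If $X_1,\dots,X_N$ are Lipschitz vector fields, every solution of $\dot x\in\mathrm{conv}\{X_j(x)\}$ on $[0,T]$ is a uniform limit of switched trajectories of these fields. This is the Filippov–Ważewski theorem (Aubin and Cellina (1984)), followed by the approximation of a measurable switching law by piecewise constant ones.
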